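\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\operatorname{exc}}

\title{The statistical price of monotonicity in subgroup fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sleeping experts algorithms serve each of $K$ overlapping groups nearly as well as the best of $N$ experts, at a cost logarithmic in $K$ and $N$. We ask what it costs to promise, in addition, that enlarging the pool of experts hurts no group. When groups share their experts, this promise is the Incentive Compatibility property of Blum and Lykouris, who obtained it by learning separately on all $2^K$ intersections of groups. We show that limiting the harm to $\eps$ per member has an optimal additive cost of $\min\{N,K^{1/\eps}\}^{\Theta(1)}$, for small $\eps$ and $\eps^{-2}\le K\le N\le 2^K$. The lower bound is unconditional and holds for i.i.d.\ binary classification, while the upper bound holds for adversarial inputs. We also show that the cost can be nearly linear in $N$ at constant $\eps$, and that any polynomial rate of convergence carries a factor $2^{\Omega(K)}$ when $\log_2 N=K$. The exponential dependence on the number of groups is therefore a property of the problem, and unlimited computation does not remove it.
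\end{abstract}

\section{Introduction}

Consider a lender who decides on applications by combining a pool of scoring rules. The applicants belong to overlapping groups, and each group wants accurate decisions for its members. Blum and Lykouris~\cite{BL20} showed that the lender can do nearly as well on every group as the best rule for that group. The data this requires grows only logarithmically with the numbers of rules and groups, so it seems that the lender should accept every rule she is offered.

However, a group may have been doing much better than its best single rule, because the lender was using different rules on different parts of it. After the pool grows, the lender may combine the rules differently and this advantage may disappear. No regret guarantee is violated, yet the group would have preferred the smaller pool. We call a learner \emph{monotone} if this does not happen, up to a small error.

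Blum and Lykouris encountered this issue as a question of incentives, since a group that prefers the smaller pool has a reason to hide rules. They showed that a standard sleeping experts algorithm rewards hiding, and that running multiplicative weights separately on each intersection of groups does not. They then asked whether the latter guarantee has a computationally efficient implementation.

We ask a different question: \emph{how much data does monotonicity need, when computation is free?} The per-intersection guarantee is informative only for groups with more than about $2^K$ members, where $K$ is the number of groups. For regret, such a dependence is an artifact of the algorithm, and sleeping experts replace it by $\log K$. We show that for monotonicity it is not an artifact, and we determine how it trades off against the tolerated harm.

\subsection{Our contribution}

Let $N$ be the number of experts and $T(g)$ the size of group $g$. We allow the learner's total loss on $g$ to exceed that of any expert in its pool, and its own loss with any smaller pool, by at most $\eps T(g)+C$. We call $C$ the \emph{burn-in cost}; a group with at least $C/\eps$ members is harmed by at most $2\eps$ per member. For regret alone, $C=O(\log(NK)/\eps)$ suffices. For monotonicity, the best previous bound we know of is $C=O(2^K\log N/\eps)$~\cite{BL20}.

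We first give two algorithms whose cost is not exponential in $K$.

\begin{informal}[Theorems~\ref{thm:linear} and~\ref{thm:levels}]
On adversarial inputs, monotonicity can be achieved with burn-in cost $O((N+\log K)/\eps)$, and also with burn-in cost $(K\log N/\eps)^{O(1/\eps)}$.
\end{informal}

Each of the three bounds is exponential in one of the parameters $K$, $\log N$ and $1/\eps$. Our main result is that every learner must pay one of these prices.

\begin{informal}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}]
Every monotone learner has burn-in cost at least $\min\{N,\,2^K,\,(2+\eps K)^{1/\eps}\}^{\Omega(1)}$. This holds for i.i.d.\ binary classification, even if the learner may predict a label that no expert suggests.
\end{informal}

For small $\eps$ and $\eps^{-2}\le K\le N\le2^K$, the optimal cost is thus $\min\{N,K^{1/\eps}\}^{\Theta(1)}$. The lower bound can also be pushed to $N^{1-\gamma}$ for any fixed $\gamma>0$, at a constant $\eps$. Its proof shows that monotonicity forces a learner to predict nearly optimally across intersections of about $1/\eps$ groups, although it is evaluated only on the groups themselves. The difficulty is that a direct induction loses a constant factor or more with each additional group in the intersection. We arrange that the learner cannot tell which group is being used to test it, so that the errors only add up.

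Finally, we translate the lower bound back to incentives.

\begin{informal}[Corollary~\ref{cor:ic}]
When groups share their experts, no mechanism bounds both subgroup regret and the gain from hiding experts by $\operatorname{poly}(K,\log N)\cdot T(g)^{1-\gamma}$, for any $\gamma>0$.
\end{informal}

\subsection{Related work}

The closest work is~\cite{BL20}, from which we take the model and the incentive properties. It builds on sleeping experts~\cite{FSSW97,BM07}, and its incentive guarantee uses the fact that multiplicative weights with a fixed learning rate never beats the best expert~\cite{GM16}. Later work on multi-group learning gave batch guarantees~\cite{RY21,TH22}, oracle-efficient algorithms~\cite{AAKRZ24,DHL24,Oko26} and fast rates~\cite{SCGS26}. These results compare the learner with a benchmark class, and do not compare its runs on different classes. In that setting, learning separately on each intersection is provably wasteful~\cite{SCGS26}.

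Several other requirements ask that additional resources do no harm. Globus-Harris, Kearns and Roth~\cite{GKR22} incorporate proposed rules one at a time while protecting the groups identified so far. This concerns a single sequence of updates, whereas we compare a pool with all of its subsets. Suriyakumar, Ghassemi and Ustun~\cite{SGU23} study harm from adding group attributes, and Bousquet et al.~\cite{BDKMMS22} study monotonicity in the sample size. Our notion is an analogue of resource monotonicity in fair division~\cite{MT88}.

Our second algorithm borrows its architecture from the swap regret algorithms of Dagan et al.~\cite{DDFG24} and Peng and Rubinstein~\cite{PR24}. They average lazy learners running at geometrically spaced time scales and let the comparisons telescope. They also find a similar trade-off between a cost linear in $N$ and one exponential in $1/\eps$. The idea that few levels of a complexity hierarchy can bring a large improvement appears in work on multicalibration and regularity~\cite{BGHKN24,DT25}. In the lower bound, averaging monotonicity constraints over a symmetric random instance is in the spirit of Immorlica, Mahdian and Mirrokni~\cite{IMM08}, who did so for cost sharing.

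\section{Basic model}

\paragraph{Online learning with a pool of experts.}
There is a set $\cG$ of $K\ge2$ groups and a set $\cF$ of $N\ge2$ experts. An input specifies, for each round $t=1,\dots,T$, the groups $\cG_t\subseteq\cG$ containing the $t$-th person, a prediction by each expert, and a label $y_t$. A known loss function assigns a value in $[0,1]$ to each prediction and label. The input is arbitrary but fixed in advance, so that different runs can be compared on it.

A learner $\cA$ can be run with any nonempty \emph{pool} $H\subseteq\cF$, and we call this run $\cA(H)$. In round $t$ it sees $\cG_t$ and the predictions of the experts in $H$, makes a possibly randomized prediction, and then sees $y_t$. Its expected loss is $\hat\ell_t(\cA(H))$. A learner is \emph{proper} if it always follows an expert in its pool. Our algorithms are proper, while our lower bound applies to all learners.

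\paragraph{Monotonicity.}
Let $T(g)=|\{t:g\in\cG_t\}|$, and let $L_g(\cdot)$ be the total expected loss of a run or an expert on these rounds.

\begin{definition}
A learner $\cA$ is \emph{$(\eps,C)$-monotone} if, for every input, group $g$ and pool $H$,
\begin{align}
L_g(\cA(H))&\le L_g(f)+\eps T(g)+C &&\text{for all } f\in H,\label{eq:ir}\\
L_g(\cA(H))&\le L_g(\cA(H'))+\eps T(g)+C &&\text{for all nonempty } H'\subseteq H.\label{eq:mono}
\end{align}
\end{definition}

Inequality~\eqref{eq:ir} is the usual subgroup regret guarantee. For a proper learner it is the case $H'=\{f\}$ of~\eqref{eq:mono}. We assume $0<\eps\le1/2$, and we let $C^\star(K,N,\eps)$ be the infimum of the achievable $C$ for binary classification with the zero-one loss. Our upper bounds hold for every loss function.

\section{Monotonicity via sleeping experts}\label{sec:upper}

Rounds with $\cG_t=\emptyset$ affect no group. Our algorithms follow an arbitrary expert on these rounds and otherwise ignore them.

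\paragraph{The known bound.}
Following~\cite{BL20}, run exponential weights with learning rate $\eps$ separately for each value of $\cG_t$. On $n$ rounds, such a run loses at least as much as its best expert and at most $\eps n+\ln(N)/\eps$ more. Enlarging the pool can only improve the best expert, so $C^\star\le2^K\ln(N)/\eps$.

\subsection{Competing with every smaller pool}

The run $\cA(H)$ has all the information needed to simulate $\cA(H')$ for $H'\subseteq H$. It can therefore treat these runs as sleeping experts.

\begin{theorem}\label{thm:linear}
There is a proper $(\eps,C)$-monotone learner with $C=(N\ln2+\ln K)/\eps$.
\end{theorem}

\begin{proof}
We define $\cA(H)$ by induction on $|H|$, using the update of~\cite{CMS07}. The run $\cA(\{f\})$ follows $f$. For $|H|\ge2$, keep a weight, initially $1$, for every pair $(g,H')$ with $\emptyset\ne H'\subsetneq H$. In round $t$, select a pair with $g\in\cG_t$ with probability proportional to its weight, and follow $\cA(H')$. Then multiply the weight of each pair with $g\in\cG_t$ by $1+\eps r_t(H')$, where
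\[
r_t(H')=\hat\ell_t(\cA(H))-\hat\ell_t(\cA(H'))\in[-1,1].
\]
The weighted average of $r_t$ over these pairs is zero, so the total weight is constant and at most $K2^N$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, each pair satisfies
\[
\eps\sum_{t:g\in\cG_t}r_t(H')-\eps^2T(g)\le\ln(K2^N).\qedhere
\]
\end{proof}

\subsection{Competing with a simpler learner}

To avoid the linear dependence on $N$, we build learners $\cB_0,\dots,\cB_D$ of increasing complexity. The run $\cB_{j+1}(H)$ will compete with all the runs $\cB_j(H')$, which is cheaper than competing with runs of its own complexity. We use the parameters
\[
D=\Big\lceil\frac2\eps\Big\rceil,\qquad
\delta=\frac{\eps}{2K(2KD+4)},\qquad
M=\Big\lceil\frac{K^2+\ln N}{\delta^2}\Big\rceil,\qquad
\Lambda=\Big\lceil\frac{2(M+K)}{\delta}\Big\rceil .
\]

\paragraph{Lazy selectors.}
A \emph{lazy selector} with batch length $s$ chooses among at most $\max\{N,K!\}$ options. It cuts the rounds it receives into batches of $s$ rounds, and the batches into epochs of $M$ batches. In each epoch it runs a fresh copy of exponential weights tuned for $M$ steps. One step is one batch, and the loss of an option is its average loss in the batch. The selector's distribution is thus constant within a batch.

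\paragraph{Nodes.}
An \emph{intersection} $U$ is a condition on $\cG_t$ that requires membership in some groups and non-membership in some others. We also write $U$ for the rounds that satisfy it, and $V\subseteq U$ if $V$ implies $U$. Each group is itself an intersection. An ordering $\pi=(g_1,\dots,g_K)$ of $\cG$ partitions $U$ into the possibly empty intersections
\[
U_{\pi,i}=(U\cap g_i)\setminus(g_1\cup\dots\cup g_{i-1}),\qquad i=1,\dots,K.
\]
For $0\le h\le j\le D$, the node $\cN_{j,h,U}(H)$ of \emph{level} $j$ and \emph{height} $h$ is a lazy selector that receives all rounds in $U$ and has batch length
\[
s_{j,h}=\Lambda^{D-j+h}.
\]
If $h=0$, its options are the experts in $H$. If $h\ge1$, its options are the orderings of $\cG$, and option $\pi$ follows $\cN_{j,h-1,U_{\pi,i}}(H)$ on the rounds in $U_{\pi,i}$. Every node is updated whether or not it is followed.

\paragraph{Combining the nodes.}
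The learner $\cB_j(H)$ keeps a lazy selector with option set $\cG$ and batch length $\Lambda^{D+1}$. If its current distribution is $q$, the learner picks $g\in\cG_t$ with probability proportional to $q_g$ and follows $\cN_{j,j,g}(H)$. It then charges each option $g$ the loss $(1-r_{t,g})/2$, where
\[
r_{t,g}=\mathbf 1\{g\in\cG_t\}\cdot\big(\hat\ell_t(\cB_j(H))-\hat\ell_t(\cN_{j,j,g}(H))\big).
\]
Let $\cB(H)$ be the uniform mixture of $\cB_0(H),\dots,\cB_D(H)$. The final learner $\cA(H)$ keeps a separate copy of $\cB(H)$ for each group. It sends round $t$ only to the copy of the group in $\cG_t$ with the fewest members among rounds $1,\dots,t$, breaking ties by a fixed order.

\begin{theorem}\label{thm:levels}
This learner is proper and $(\eps,C)$-monotone, with
\[
C=K(4M+1)\Lambda^{D+1}=(K\log N/\eps)^{O(1/\eps)}.
\]
It does not need to know the horizon or the group sizes.
\end{theorem}

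\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:levels} and has three parts.
\begin{enumerate}
\item While a node of level $j$ holds its distribution fixed, a node of level $j+1$ and the same height has time to learn its best option. Hence $\cB_{j+1}(H)$ does nearly as well as $\cB_j(H')$ on each group.
\item When we average over $j$, only $\cB_0(H)$ is left without a partner. This costs $T(g)/(D+1)$.
\item The other errors scale with the number of rounds a copy has received. Whenever a copy serves a member of $g$, this number is at most $T(g)$.\qedhere
\end{enumerate}
\end{proof}

\section{Impossibility results for overlapping groups}\label{sec:lower}

We now show that the exponential terms in Section~\ref{sec:upper} cannot all be avoided. We make no attempt to optimize constants.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $r\ge1$ and $b\ge2$ be integers, and set $d=kr$ and $\eps_0=2^{-18}/(k^2d)$. If $K\ge2db$, $N\ge2b^d$ and $\eps\le\eps_0$, then
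\[
C^\star(K,N,\eps)\ \ge\ \frac{\eps_0}{2^{d+1}}\cdot b^{\,d-2r+1}.
\]
The bound holds even if \eqref{eq:ir} and \eqref{eq:mono} are required only in expectation over i.i.d.\ inputs of one known length.
\end{theorem}

The proof has two parts. First, on certain pools with $b^d$ experts, a monotone learner must do nearly as well as the best expert for each individual person. We then add one decoy for each expert. Monotonicity says that the decoys do no harm, but the learner has too little data to recognize them.

Fix an $(\eps,C)$-monotone learner $\cA$, and set
\[
T=\big\lceil b^{\,d-2r+2}/2^{d+1}\big\rceil,\qquad \xi=\eps+bC/T,\qquad w=256kd,\qquad R=bw^2/(2d).
\]
Note that $R$ is an integer. Our goal is to show that $\xi\ge2\eps_0$.

\paragraph{People and groups.}
Each round independently draws attributes $x\in[b]^{2d}$, a label $y\in\{-1,+1\}$ and a hidden number $u\in(0,1]$, all uniform and independent. For each $i\in[2d]$ and $a\in[b]$ there is a group $g_{i,a}=\{x:x_i=a\}$. Any remaining groups are empty. Each $g_{i,a}$ has $T/b$ members in expectation, so $\xi$ is the slack per member in \eqref{eq:ir} and \eqref{eq:mono}.

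\paragraph{Experts.}
A \emph{card} is a matrix $\sigma\in[b]^{2d\times R}$. An entry in row $i$ \emph{matches} $x$ if it equals $x_i$, and the score $S_\sigma(x)$ is the number of matching entries. Define the nondecreasing function
\[
\varphi(z)=\min\Big\{1,\ \max\Big\{\frac34,\ \frac78+\frac{z-w^2}{24w}\Big\}\Big\},
\]
which is affine for $|z-w^2|\le3w$. The \emph{genuine expert} of card $\sigma$ predicts $y$ if $u\le\varphi(S_\sigma(x))$, and $-y$ otherwise.

\paragraph{Pools.}
For $0\le j\le d$, a \emph{$j$-template} $\rho$ is a $2d\times R$ matrix over $[b]\cup\{*\}$ with exactly $j$ stars, all in different rows. Its cards are the $b^j$ ways to fill in the stars. Let $Z_\rho(x)$ count the non-star entries that match $x$. The highest score at $x$ of a card of $\rho$ is $Z_\rho(x)+j$.

A \emph{$j$-instance} $I=(\rho,\nu)$ consists of a $j$-template and an injection $\nu$ from its cards to $\cF$. The pool $H_I$ is the image of $\nu$, and $\nu(\sigma)$ acts as the genuine expert of $\sigma$. Experts outside the pool play no role. The learner's excess loss over the best card at $x$ is
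\begin{equation}\label{eq:exc}
\exc_I(x)=\frac1T\sum_{t=1}^T\E\big[\hat\ell_t(\cA(H_I))\mid x_t=x\big]-\big(1-\varphi(Z_\rho(x)+j)\big).
\end{equation}
Let $e_j$ be the average of $\exc_I(x)$ over a uniform $j$-instance $I$ and an independent uniform $x$.

\subsection{Monotonicity forces near-optimal predictions}

\begin{lemma}\label{lem:nonneg}
For every $j$-instance $I$ and every $x$, we have $0\le\exc_I(x)\le1$.
\end{lemma}

\begin{proof}
The upper bound is immediate. For the lower bound, condition on the past and on $x_t=x$, and let $\beta=\varphi(Z_\rho(x)+j)$. All experts in the pool are wrong if $u\in(\beta,1]$, and all are right if $u\in(\beta-\frac12,\frac12]$. The map $(y,u)\mapsto(-y,u-\frac12)$ is a measure-preserving bijection between these two events. It flips the label and changes no prediction, so the learner's losses on paired outcomes sum to $1$. Its expected loss is therefore at least $1-\beta$.
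\end{proof}

\begin{lemma}\label{lem:force}
We have $e_d\le2(d+1)\xi+2^{-15}/k^2$.
\end{lemma}

\begin{proof}
A $0$-instance has a single expert. Taking expectations in \eqref{eq:ir} for the groups $g_{1,a}$ and averaging over $a$ gives $e_0\le\xi$.

Now let $I=(\rho,\nu)$ be a $j$-instance with $j\ge1$. Choose a star position $p$, in row $i$ say, and a value $a\in[b]$. Let $\rho'$ be $\rho$ with $a$ written at $p$, and let $I'$ consist of $\rho'$ and the restriction of $\nu$ to its cards. Then $H_{I'}\subseteq H_I$, and the observations of $\cA(H_{I'})$ have the same law under $I$ as under $I'$. When $x_i=a$, the best scores in the two instances agree, since $Z_{\rho'}(x)+j-1=Z_\rho(x)+j$. Taking expectations in \eqref{eq:mono} for $g_{i,a}$ and dividing by $T/b$ therefore gives
\begin{equation}\label{eq:step}
\E_x[\exc_I(x)\mid x_i=a]\ \le\ \xi+\E_x\big[\exc_{I'}(x)\cdot b\,\mathbf 1\{x_i=a\}\big].
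\end{equation}

We average \eqref{eq:step} over uniform $I$, $p$ and $a$. The left side becomes $e_j$. For the right side, observe that $(\rho,p,a)\mapsto(\rho',p)$ is a bijection onto the pairs consisting of a $(j-1)$-template and a position in one of its star-free rows. Each $(j-1)$-template has $(2d-j+1)R$ such positions. Also, the restriction of a uniform injection is uniform. Hence $I'$ is a uniform $(j-1)$-instance and, \emph{given $I'$, the position $p$ is uniform over the positions in its star-free rows}.

Let $Y$ count the entries in the star-free rows of $\rho'$ that match $x$, and let $\mu=(2d-j+1)R/b\ge w^2/2$. Given $I'$ and $x$, the average of $b\,\mathbf 1\{x_i=a\}$ over $p$ is $Y/\mu$. Thus
\[
e_j\le\xi+e_{j-1}+\E\big[\exc_{I'}(x)\,(Y/\mu-1)\big].
\]
Given $x$ and the star positions, the other entries of $\rho'$ are independent and uniform. So $Y$ is binomial with mean $\mu$, and $\E(Y/\mu-1)^2\le1/\mu\le2/w^2$. Lemma~\ref{lem:nonneg} gives $\E[\exc_{I'}(x)^2]\le e_{j-1}$. By the Cauchy--Schwarz inequality,
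\[
e_j\le e_{j-1}+\xi+\sqrt{2e_{j-1}}/w.
\]
Writing $e_{\max}=\max_{j\le d}e_j$ and summing these inequalities, we get
\[
e_{\max}\le(d+1)\xi+d\sqrt{2e_{\max}}/w\le(d+1)\xi+e_{\max}/2+d^2/w^2.
\]
The lemma follows because $2d^2/w^2=2^{-15}/k^2$.
\end{proof}

This step is the reason for the long cards. Bounding the indicator in \eqref{eq:step} by $1$ would give only $e_j\le\xi+be_{j-1}$, which reflects a learner that places all its errors on the group being tested. The many non-star entries conceal which group that is.

\subsection{Decoys prevent near-optimal predictions}

Fix a $d$-template $\rho$. For attributes $x$, let
\[
\alpha=\varphi(Z_\rho(x)+d-r),\qquad\beta=\varphi(Z_\rho(x)+d),\qquad\Delta=\beta-\alpha\in[0,\tfrac14].
\]
The \emph{decoy} of a card $\sigma$ of $\rho$ predicts as follows.
\begin{itemize}
\item If $u\in(\alpha,\beta]$, it is wrong.
\item If $u\in(0,\Delta]$, it is wrong exactly when $u+\alpha\le\varphi(S_\sigma(x))$.
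\item Otherwise, it agrees with the genuine expert of $\sigma$.
\end{itemize}
Call $\sigma$ \emph{near} $x$ if fewer than $r$ of its $d$ filled-in entries fail to match $x$. If $\sigma$ is not near $x$, then $\varphi(S_\sigma(x))\le\alpha$. Its two experts are then both wrong in the first case and both right in the second. So \emph{a decoy differs from its genuine expert only when their card is near $x$}.

A \emph{doubled instance} consists of a $d$-template $\rho$ and an injection $\nu$ that assigns names in $\cF$ to its $b^d$ genuine experts and its $b^d$ decoys. The pool is the image of $\nu$. Define the excess loss by \eqref{eq:exc} with $j=d$, and let $\tilde e$ be its average over a uniform doubled instance and a uniform $x$.

\begin{lemma}\label{lem:decoy}
For every learner, $\tilde e\ge2^{-14}/k^2$.
\end{lemma}

\begin{proof}
Fix $\rho$ and a round $t$. Call the round \emph{fresh} if no card of $\rho$ is near both $x_t$ and some earlier $x_s$. If a card is near both, then $x_s$ and $x_t$ agree in at least $d-2r+2$ of the $d$ starred rows. Given $x_t$, the probability that the round is not fresh is thus at most
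\[
(T-1)\,2^d\,b^{-(d-2r+2)}\le\tfrac12 .
\]

Condition on $\rho$, on $x_t=x$ and on all earlier triples $(x_s,y_s,u_s)$. The naming $\nu$ and the current $(y,u)$ remain uniform and independent. Since $\Delta\le\frac14\le\beta-\frac12$ and $\alpha\ge\frac34$, the four intervals
\[
(0,\Delta],\qquad(\beta-\tfrac12,\tfrac12],\qquad(\alpha,\beta],\qquad(\beta,1]
\]
are disjoint. When $u$ lies in the second or the fourth, each decoy agrees with its genuine expert. The pairing in Lemma~\ref{lem:nonneg} shows that these two intervals contribute $1-\beta$ to the learner's expected loss.

Suppose that the round is fresh. We claim that the other two intervals contribute $\Delta$. Let $\bar\nu$ be $\nu$ with the names of the genuine expert and the decoy exchanged for every card near $x$. For $u\in(0,\Delta]$, pair the outcomes
\[
(\nu,\,y,\,u)\quad\longleftrightarrow\quad(\bar\nu,\,-y,\,u+\alpha).
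\]
This is a measure-preserving bijection between the events $u\in(0,\Delta]$ and $u\in(\alpha,\beta]$. The pool is the same in both outcomes. By freshness, the two experts of each exchanged card agreed in all earlier rounds, so the learner's past observations are also the same.

For the current round, let $W$ be the set of cards $\sigma$ of $\rho$ with $\varphi(S_\sigma(x))\ge u+\alpha$. All of them are near $x$. In the first outcome, the experts predicting $-y$ are exactly the decoys of the cards in $W$. In the second, they are exactly the genuine experts of the cards in $W$, and these now carry the same names. The learner sees the same data in both outcomes while the labels differ, so its two losses sum to $1$. This proves the claim, and hence $\tilde e\ge\frac12\E[\Delta]$.

Finally, given $x$ and the star positions, $Z_\rho(x)$ is binomial with mean $w^2-d/b$ and variance at most $w^2$. By Chebyshev's inequality, it is within $2w$ of its mean with probability at least $3/4$. Since $d\le w$, both $Z_\rho(x)+d-r$ and $Z_\rho(x)+d$ are then within $3w$ of $w^2$, and $\Delta=r/(24w)$. Therefore $\tilde e\ge r/(64w)=2^{-14}/k^2$.
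\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Removing the decoys from a uniform doubled instance leaves a uniform $d$-instance. Applying \eqref{eq:mono} to these two pools on the groups $g_{1,a}$ and averaging gives $\tilde e\le e_d+\xi$. By Lemmas~\ref{lem:force} and~\ref{lem:decoy},
\[
(2d+3)\,\xi\ge2^{-15}/k^2.
\]
Since $d\ge2$, we have $2d+3\le4d$, and so $\xi\ge2\eps_0$. As $\eps\le\eps_0$, this gives $C\ge\eps_0T/b\ge\eps_0b^{\,d-2r+1}/2^{d+1}$.
\end{proof}

\paragraph{On the tightness of the bounds.}
Different choices of parameters give the following statements, which we verify in Appendix~\ref{app:tight}.

\begin{corollary}\label{cor:tight}
There is a universal constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\eps\le c$ and $K,N\ge1/c$, then $C^\star\ge c\cdot\min\{N,\,2^K,\,(2+\eps K)^{1/\eps}\}^{c}$.
\item[(b)] If $\eps$ is sufficiently small and $\eps^{-2}\le K\le N\le2^K$, then
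\[
\log C^\star(K,N,\eps)=\Theta\Big(\min\Big\{\log N,\ \frac{\log K}{\eps}\Big\}\Big).
\]
\item[(c)] Fix $d\ge2$ and $\eps=2^{-18}/d^3$. For $K=2db$, $N=2b^d$ and $b\to\infty$, we have $C^\star=\Omega(N^{1-1/d})$ and $C^\star=O(N)$.
\end{enumerate}
\end{corollary}

\paragraph{Discussion.}
The obstruction does not depend on small groups. Take $k=4$ and $b=64$, with $K=2db$ and $N=2b^d$. Then $T=2^{\Theta(d)}$, there are $O(\log T)$ groups and $\operatorname{poly}(T)$ experts, and each group is a $1/64$ fraction of the population. The proof, which also works with $\eps=0$, shows that every learner suffers expected regret or expected harm $\Omega(T/\log T)$ on some group in some instance. Regret alone can be kept to $O(\sqrt{T\log T})$ on the same inputs.

\section{Consequences for incentives}\label{sec:incentives}

In the game of~\cite{BL20}, each group $g$ knows a class $\cF(g)$ of experts. Individual Rationality (IR) bounds what $g$ gains by leaving and using its best expert. Incentive Compatibility (IC) bounds what it gains by hiding some of its experts, which removes them from the learning process. The model allows all groups to have the same class, as is standard in multi-group learning. We say in this case that the groups \emph{share their experts}; a hidden expert is then lost to everyone. If the shared class is $H$, the two gains are
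\[
L_g(\cA(H))-\min_{f\in H}L_g(f)\qquad\text{and}\qquad L_g(\cA(H))-\min_{\emptyset\ne H'\subseteq H}L_g(\cA(H')).
\]
The per-intersection mechanism of~\cite{BL20} bounds both by $O(\sqrt{2^K\,T(g)\log N})$. A slower polynomial rate does not remove the exponential factor.

\begin{corollary}\label{cor:ic}
Fix $\gamma\in(0,1)$ and let $N=2^K$. If a mechanism bounds both gains by $A\cdot T(g)^{1-\gamma}$ for every input, group and shared class $H\subseteq\cF$, then $A=2^{\Omega(K)}$.
\end{corollary}

\begin{proof}
Let $\eps=1/K$. If $T(g)\ge(A/\eps)^{1/\gamma}$, then $A\,T(g)^{1-\gamma}\le\eps T(g)$. Otherwise $A\,T(g)^{1-\gamma}\le(A/\eps)^{1/\gamma}$. The mechanism is therefore $(\eps,(AK)^{1/\gamma})$-monotone. For large $K$, Corollary~\ref{cor:tight}(a) gives $(AK)^{1/\gamma}\ge c\,2^{cK}$.
\end{proof}

\paragraph{Private experts.}
Theorem~\ref{thm:levels} extends to experts that can be used only on the group that proposed them (Remark~\ref{rem:private}). Our lower bound, however, relies on several groups being able to remove the same expert. It does not cover the weaker form of IC in which each expert can be hidden only by a single owner.

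\section{Conclusions}

Serving every group as well as its best expert has a logarithmic cost. Also ensuring that more experts hurt no group has cost $\min\{N,K^{1/\eps}\}^{\Theta(1)}$ throughout the range of Corollary~\ref{cor:tight}(b). The reason is that comparisons between pools can be chained across overlapping groups, until they become demands on intersections that the learner has never seen.

Several questions remain. We do not know the statistical price of IC when every expert has a single owner. Outside the range of Corollary~\ref{cor:tight}(b), our bounds need not match; in particular, we do not know whether the factor $(\log N)^{O(1/\eps)}$ in Theorem~\ref{thm:levels} is needed. Finally, our algorithms use full feedback and, as described, exponential time. It would be interesting to determine the price under one-sided feedback.

\appendix

\section{Proof of Theorem~\ref{thm:levels}}\label{app:levels}

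\paragraph{Theorem~\ref{thm:levels} restated.}
The learner $\cA$ built from $\cB_0,\dots,\cB_D$ is proper and $(\eps,C)$-monotone with $C=K(4M+1)\Lambda^{D+1}$.

We first analyze one copy of $\cB$, counting only the rounds it receives. We write $L(\cdot\,;Q)$ for the total expected loss on a set $Q$ of rounds. Throughout, we fix pools $\emptyset\ne H'\subseteq H$.

\begin{lemma}\label{lem:lazy}
On any $n$ consecutive rounds that it receives, a lazy selector with batch length $s$ has regret at most $\delta n+2Ms$ to each option.
\end{lemma}

\begin{proof}
With $m$ options and learning rate $\sqrt{8\ln(m)/M}$, exponential weights has regret at most $\sqrt{(M/2)\ln m}$ on every sequence of $M$ loss vectors in $[0,1]^m$ \cite[Theorem~2.2]{CL06}. This is at most $\delta M$, because $\ln m\le K^2+\ln N$. The regret in a complete epoch is thus at most $\delta$ times its length. The $n$ rounds consist of complete epochs and at most two partial epochs, and each partial epoch contributes at most $Ms$.
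\end{proof}

\begin{lemma}\label{lem:nodes}
Let $0\le h\le j<D$, let $V\subseteq U$ be intersections, and let $J$ be an interval of rounds. Then
\[
L\big(\cN_{j+1,h,V}(H);J\cap V\big)\le L\big(\cN_{j,h,U}(H');J\cap V\big)+2(h+1)\delta\,|J\cap U|+2s_{j,h}.
\]
\end{lemma}

\begin{proof}
We use induction on $h$. Call the node on the left \emph{fast} and the node on the right \emph{slow}. With $s=s_{j,h}$, their batch lengths are $s/\Lambda$ and $s$. The rounds $J\cap U$ consist of complete batches of the slow node and at most two partial batches. The partial batches contribute at most $2s$ to the difference in loss. It remains to show that each complete batch contributes at most $2(h+1)\delta s$.

Write such a batch as $J'\cap U$ for an interval $J'\subseteq J$. On it, the slow node uses a fixed distribution over options, each of which is also an option of the fast node. The set $J'\cap V$ consists of at most $s$ consecutive rounds of the fast node. By Lemma~\ref{lem:lazy}, the fast node's regret there to each option is at most $\delta s+2Ms/\Lambda$.

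If $h=0$, an option has the same loss in both nodes. If $h\ge1$, fix an ordering $\pi$. On $V_{\pi,i}\subseteq U_{\pi,i}$, this option follows $\cN_{j+1,h-1,V_{\pi,i}}(H)$ in the fast node and $\cN_{j,h-1,U_{\pi,i}}(H')$ in the slow node. By induction, its loss on $J'\cap V$ in the fast node exceeds that in the slow node by at most
\[
\sum_{i=1}^K\big(2h\delta\,|J'\cap U_{\pi,i}|+2s/\Lambda\big)=2h\delta s+2Ks/\Lambda.
\]
In both cases, averaging over the slow node's distribution bounds the contribution of the batch by $(2h+1)\delta s+2(M+K)s/\Lambda\le2(h+1)\delta s$.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $0\le j<D$ and $g\in\cG$. On the first $n$ rounds,
\[
L_g(\cB_{j+1}(H))\le L_g(\cB_j(H'))+(2KD+4)\delta n+(4M+1)\Lambda^{D+1}.
\]
\end{lemma}

\begin{proof}
Let $s=\Lambda^{D+1}$ and $\cN=\cN_{j+1,j+1,g}(H)$. In $\cB_{j+1}(H)$ we have $\sum_{g'}q_{g'}r_{t,g'}=0$ in every round, so the selector's loss is always $1/2$. Its regret to option $g$ is therefore $\frac12\sum_tr_{t,g}$, and Lemma~\ref{lem:lazy} gives
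\begin{equation}\label{eq:root}
L_g(\cB_{j+1}(H))\le L_g(\cN)+2\delta n+4Ms.
\end{equation}

Next let $J$ be a complete batch of the selector of $\cB_j(H')$, and let $q'$ be its distribution on this batch. Draw an ordering $\pi=(g_1,\dots,g_K)$ by sampling from $q'$ without replacement. The first member of $\cG_t$ in $\pi$ is distributed as $q'$ conditioned on $\cG_t$. Writing $V$ for the intersection $g$, we thus have
\[
L\big(\cB_j(H');J\cap V\big)=\E_\pi\sum_{i=1}^KL\big(\cN_{j,j,g_i}(H');J\cap V_{\pi,i}\big).
\]
The node $\cN$ has batch length $s/\Lambda$. So for every $\pi$, Lemma~\ref{lem:lazy} gives
\[
L(\cN;J\cap V)\le\sum_{i=1}^KL\big(\cN_{j+1,j,V_{\pi,i}}(H);J\cap V_{\pi,i}\big)+\delta s+2Ms/\Lambda.
\]
Apply Lemma~\ref{lem:nodes} with $h=j$ to $V_{\pi,i}\subseteq g_i$. Each term of the second sum exceeds the corresponding term of the first by at most $2D\delta s+2s/\Lambda$. Hence, on $J\cap V$, the loss of $\cN$ exceeds that of $\cB_j(H')$ by at most $(2KD+2)\delta s$. Sum over the complete batches, add $s$ for a final partial batch, and combine with \eqref{eq:root}.
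\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Suppose that $m$ of the first $n$ rounds of a copy belong to $g$. Sum Lemma~\ref{lem:roots} over $j<D$, and use $L_g(\cB_0(H))\le m$ and $L_g(\cB_D(H'))\ge0$. Dividing by $D+1$ gives
\begin{equation}\label{eq:copy}
L_g(\cB(H))\le L_g(\cB(H'))+\frac{m}{D+1}+(2KD+4)\delta n+(4M+1)\Lambda^{D+1}.
\end{equation}

The routing of rounds to copies does not depend on the pool. Consider the copy of a group $g'$ that receives at least one member of $g$, and let $\tau$ be the last round in which it does. By the routing rule, $g'$ has at most as many members as $g$ up to round $\tau$. The copy receives only members of $g'$, so it has received $n\le T(g)$ rounds by then. Apply \eqref{eq:copy} to this prefix and sum over the at most $K$ such copies. The values of $m$ sum to $T(g)$, and so
\[
L_g(\cA(H))-L_g(\cA(H'))\le\frac{T(g)}{D+1}+K(2KD+4)\delta\,T(g)+C\le\eps T(g)+C.
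\]
This is \eqref{eq:mono}. Every prediction comes from an expert in the pool, so the learner is proper and \eqref{eq:ir} follows. Finally, $M$ and $\Lambda$ are polynomial in $K$, $\log N$ and $1/\eps$, and $D=O(1/\eps)$.
\end{proof}

\begin{remark}\label{rem:private}
Suppose that, besides a nonempty global pool $H$, each group $g$ reports a class $\cF(g)$ usable only on its members, with at most $N$ experts in total. Give $\cN_{j,0,U}$ the options $H\cup\bigcup_{g\supseteq U}\cF(g)$. If any of the classes shrink, the fast node in Lemma~\ref{lem:nodes} still has all the options of the slow node. The proof of \eqref{eq:mono} is therefore unchanged.

For \eqref{eq:ir}, let $f\in H\cup\cF(g)$ and $U\subseteq g$. By Lemma~\ref{lem:lazy}, induction on $h$ and $\Lambda\ge2K$, the regret of $\cN_{j,h,U}$ to $f$ on its first $n$ rounds is at most $(h+1)\delta n+4Ms_{j,h}$. Inequality \eqref{eq:root} holds at every level, and $\Lambda\ge4M$. So each $\cB_j$ has regret to $f$ on $g$ of at most $(D+3)\delta n+(4M+1)\Lambda^{D+1}$. Summing over the copies as above gives \eqref{eq:ir} with the same $C$.
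\end{remark}

\section{Proof of Corollary~\ref{cor:tight}}\label{app:tight}

\begin{proof}
(a) We use Theorem~\ref{thm:lower} with $k=4$. Let
\[
m=\min\Big\{\frac{2^{-22}}{\eps},\ \frac K{128},\ \log_{64}\frac N2\Big\},\qquad
d=4\Big\lfloor\frac m4\Big\rfloor,\qquad
b=\Big\lfloor\min\Big\{\frac K{2d},\ \Big(\frac N2\Big)^{1/d}\Big\}\Big\rfloor.
\]
For small enough $c$ we have $m\ge4$, so $d\ge m/2$ and $b\ge64$. The hypotheses of the theorem hold. Since $d\,2^d\le4^d\le b^{d/3}$,
\[
C^\star\ge\frac{b^{d/2+1}}{2^{d+23}\,d}\ge2^{-23}\,b^{d/6}.
\]
It remains to bound $b^d$ from below.
\begin{itemize}
\item If $m=K/128$, then $b^d\ge64^{K/256}$.
\item If $m=\log_{64}(N/2)$ or $b=\lfloor(N/2)^{1/d}\rfloor$, then $b^d\ge\sqrt{N/2}$.
\item Otherwise $m=2^{-22}/\eps$ and $b\ge K/(4d)\ge2^{20}\eps K$. As $b\ge64$, this gives $b\ge2+\eps K$, and so $b^d\ge(2+\eps K)^{2^{-23}/\eps}$.
\end{itemize}

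(b) Here $\eps K\ge\sqrt K$ and $2^K\ge N$, so the minimum in (a) is at least $\min\{N,K^{1/(2\eps)}\}$. This is at least $\eps^{-2}$, which absorbs the leading constant in (a) once $\eps$ is small. For the upper bound, Theorem~\ref{thm:linear} gives $C^\star\le N^2$. Theorem~\ref{thm:levels} gives $C^\star\le K^{O(1/\eps)}$, because $K\log_2(N)/\eps\le K^3$.

(c) Apply Theorem~\ref{thm:lower} with $r=1$ and $k=d$ for the lower bound, and Theorem~\ref{thm:linear} for the upper bound.
\end{proof}

\end{document}
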